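\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\clip}{clip}

\title{Optimal constants for heavy-tailed linear regression with an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear regression in $d$ dimensions when the noise is only known to have mean zero and variance at most $\sigma^2$. Under Gaussian noise, the smallest total squared prediction error that can be guaranteed with probability $1-\delta$ is asymptotic to $2\sigma^2\log(1/\delta)$ when $\log(1/\delta)\gg d$, and to $\sigma^2d$ when $d\gg\log(1/\delta)$. We show that both constants are attained under finite variance. If each squared error is truncated at a small multiple of $\sigma^2$, this holds for every design matrix, and out-of-sample for every distribution of the covariates. It requires no moment condition on the design and no minimum sample size. For the ordinary squared error at high confidence, we show that the Gaussian constant is attainable if and only if no $\log(1/\delta)$ rows of the design carry a non-vanishing share of the information in any direction. The proofs combine a simultaneous test of several means with a covering bound derived from the Brascamp--Lieb inequality.
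\end{abstract}

\maketitle

\section{Introduction}

The mean squared error of least squares depends on the noise only through its variance. Its error at confidence level $1-\delta$ does not. Write $L=\log(1/\delta)$. With Gaussian noise the total squared prediction error is of order $\sigma^2(d+L)$, while with heavy-tailed noise of the same variance it can be of order $\sigma^2d/\delta$. Robust estimators restore the order $\sigma^2(d+L)$, but their guarantees lose a constant factor and usually impose conditions on the covariates.

A constant factor in the squared error is a constant factor in the amount of data required. For the mean of a real random variable, it is known that no such factor has to be paid \cite{Catoni,LV1}. The purpose of this paper is to settle the corresponding question for regression. There are two constants to determine: the coefficient of $L$ when $L\gg d$, and the coefficient of $d$ when $d\gg L$. Their Gaussian values are $2$ and $1$.

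\subsection*{Summary of contributions}
\begin{enumerate}
\item {\bf Both Gaussian constants are attainable for every design.}
For each $\eta>0$ there are $\epsilon>0$ and $C$, depending only on $\eta$, such that the mean vector $\theta=X\beta$ can be estimated with
\[
\sum_{i=1}^n\min\big\{(\hat\theta_i-\theta_i)^2,\,\epsilon^2\sigma^2\big\}
\le\sigma^2\min\big\{(2+\eta)L+Cd,\;(1+\eta)d+CL\big\}
\]
with probability $1-\delta$, whatever the matrix $X$ (Theorem \ref{thm:fixed}). The constants $2$ and $1$ cannot be lowered. The bound with the constant $2$ extends to unions of subspaces, and hence to sparse regression.

\item {\bf The out-of-sample guarantee is distribution-free.}
The same bound, divided by $n$, holds for the expected truncated error at a new covariate. The distribution of the covariates is arbitrary and unknown (Theorem \ref{thm:random}).

\item {\bf An exact condition for removing the truncation.}
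When $L\gg d$, the minimax squared error is asymptotic to its Gaussian value if and only if every unit vector in the column space of $X$ has vanishing mass on its $L$ largest coordinates (Theorem \ref{thm:iff}). For random designs, uniform integrability of the squared marginals and $n\gg d+L$ are enough in both regimes (Theorem \ref{thm:excess}).
\end{enumerate}

\subsection*{Other related literature}

High-probability bounds for regression with heavy tails are given in \cite{AC,CHKRT,HS,LL,LM}. They assume moment or small-ball conditions on the covariates and do not identify the optimal constants. Most closely related is \cite{EME}, which shows that least squares is exactly minimax for the quantile risk under Gaussian noise, and matches this risk up to a constant factor for noise with bounded conditional variance. The paper \cite{MVZ} makes no assumption on the covariates and allows misspecification. For a bounded regression function it obtains an excess risk of order $(d\log(n/d)+L)/n$. Rates without a finite variance are studied in \cite{TLSJ}.

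Optimal constants have mainly been studied for mean estimation. In one dimension, the Gaussian constant is attained in \cite{Catoni} with known variance and in \cite{LV1} with unknown variance; see also \cite{DLLO,VZ}. For vectors, combining one-dimensional estimates loses a factor $2d/(d+1)$ in squared error, through Jung's theorem. The paper \cite{GHP}, from which we take the division into two regimes, reduces this loss by a small fixed amount when $L\gg d$. The paper \cite{LV2} removes it when $d\gg L^2$. Such estimators can be applied to the gradient of the squared loss. This inherits their limitations, and also requires moments of the covariates and an accurate preliminary estimate, neither of which is available for a general design. We know of no earlier result that attains the Gaussian constant for regression throughout either regime.

Our estimator is built from tests on a net, in the tradition of Le Cam and Birg\'e \cite{Birge}. The main difference is that we compare $k$ hypotheses at a time, with $k$ large. Pairwise tests control the diameter of a confidence set, whereas the optimal constant requires control of its radius. We also use an exponential inequality from \cite{Delyon}, the Brascamp--Lieb method for sections of product sets \cite{Ball}, Gaussian PAC-Bayesian smoothing \cite{CG}, the leverage-reducing weights of \cite{CLMMPS}, and the leave-one-out martingale argument of \cite{ACSZ}.

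\subsection*{Notation}
The Euclidean or Hilbert norm is $|\cdot|$, and $\clip_M$ is the projection of $\R$ onto $[-M,M]$. The \emph{leverages} $h_1,\dots,h_n$ of a subspace $E\subset\R^n$ are the diagonal entries of the orthogonal projection onto $E$; they sum to $\dim E$. For $u\in\R^n$ we write
\[
\Phi(u)=\sum_{i=1}^n\log(1+u_i^2).
\]
For $c\in\R^k$, $\bar c$ is the average of the entries, $v(c)=\frac1k\sum_j(c_j-\bar c)^2$, and $\diam c=\max_jc_j-\min_jc_j$. Given $r^1,\dots,r^k\in\R^n$, we write $r_i=(r_i^1,\dots,r_i^k)$. Throughout, $d\ge1$ and $0<\delta\le1/2$. The constant $C$ may change from line to line. It never depends on $n$, $d$, $\delta$, the design or the noise.

\subsection*{Outline of the paper}
Section \ref{sec:model} introduces the model, and Section \ref{sec:tools} the three tools on which the analysis rests. In Sections \ref{sec:conf} and \ref{sec:dim} we bound the spread of any $k$ hypotheses that are consistent with the data. The main results are derived in Section \ref{sec:fixed} for fixed designs and in Section \ref{sec:random} for random designs. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

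\section{Regression with finite variance}\label{sec:model}

We suppose that an upper bound $\sigma^2$ on the noise variance is known, and rescale so that $\sigma=1$. A \emph{noise vector} is a random vector with independent coordinates, each with mean zero and variance at most $1$. The coordinates need not be identically distributed.

\begin{assumption}[Fixed design]\label{ass:fixed}
We observe $y=\theta+\xi$, where $\xi$ is a noise vector, $\theta=X\beta$, and $X\in\R^{n\times d}$ is known.
\end{assumption}

\begin{assumption}[Random design]\label{ass:random}
We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\R^d\times\R$, where $y=\ip{x}{\beta}+\xi$, $\E[\xi\,|\,x]=0$ and $\E[\xi^2\,|\,x]\le1$.
\end{assumption}

Under Assumption \ref{ass:fixed}, let $\mathcal R(X,\delta)$ be the infimum of all $r$ for which some estimator satisfies $\Prob(|X\hat\beta-X\beta|^2\le r)\ge1-\delta$ for every $\beta$ and every noise vector. Let $q_d(\delta)$ be the $(1-\delta)$-quantile of $\chi^2_d$. Since least squares is minimax under Gaussian noise (see, e.g., \cite{EME}),
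\begin{equation}\label{eq:gauss}
\mathcal R(X,\delta)\ge q_d(\delta)\quad\text{if $X$ has rank $d$}.
\end{equation}
We have $q_d(\delta)\sim2L$ when $d/L\to0$, and $q_d(\delta)\sim d$ when $L/d\to0$. Our upper bounds will take the form
\begin{equation}\label{eq:rho}
\rho=\min\big\{(2+\eta)L+Cd,\;(1+\eta)d+CL\big\},\qquad C\ge1.
\end{equation}

For some designs, $\mathcal R(X,\delta)$ is far larger than $q_d(\delta)$. This follows from a two-point argument of the kind used in \cite{Catoni,DLLO}.

\begin{proposition}\label{prop:lower}
Let $\theta$ be in the column space of $X$ and let $\alpha_i=\operatorname{arsinh}\theta_i$. If $\frac12\Phi(\theta)+|\alpha|<L-\log2$, then $\mathcal R(X,\delta)\ge|\theta|^2$.
\end{proposition}

\begin{proof}
Let $y_i=\varepsilon_i\cosh\alpha_i$ with $\varepsilon_i\in\{-1,1\}$. Let $\Prob_\pm$ have density $\prod_ie^{\pm\varepsilon_i\alpha_i}/\cosh\alpha_i$ with respect to uniform signs. Under $\Prob_\pm$ the $y_i$ are independent, with mean $\pm\theta_i$ and variance $1$. By Jensen's inequality, the two error probabilities of any test sum to at least
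\[
e^{-\Phi(\theta)/2}\,\E e^{-|\ip{\varepsilon}{\alpha}|}\ge e^{-\Phi(\theta)/2-|\alpha|}>2\delta,
\]
where the expectation is over uniform signs. An estimator whose error is less than $|\theta|$ with probability $1-\delta$ would give a test contradicting this.
\end{proof}

A large error in one coordinate therefore costs only a logarithmic amount of evidence. For this reason, the guarantees that hold for every design are stated for a truncated error.

\subsection*{Scope}
Our estimators depend on $\sigma$ and $\delta$, and the model is assumed to be well specified. We make no claim about computational efficiency. When $d$ and $L$ are of the same order, \eqref{eq:rho} is optimal only up to a constant factor.

\section{Preliminaries: Tests, nets and weights}\label{sec:tools}

\subsection{A simultaneous test of several means}

Call a continuous function $T:\R\to(0,\infty)$ a \emph{test} if $\E T(\xi)\le1$ for every real $\xi$ with mean zero and variance at most $1$. Given $k$ candidate means, we look for tests which produce evidence against the candidates on average, whatever the observation.

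Reweighting a centered variable $t$ by $1-st$ moves its mean by $s$ times its variance. This is the first-order worst-case perturbation under a smooth divergence \cite{GKL}, and it supplies the linear term of our tests. A quadratic term is needed to keep the tests positive. Since third moments are not controlled, we choose it so that the cubic terms in the average of the logarithms cancel.

\begin{proposition}\label{prop:core}
If $c\in\R^k$ and $\bar c=0$, then $\sum_j\log\big(1-c_j+\frac13c_j^2+\frac16v(c)\big)\ge0$.
\end{proposition}

\begin{proof}
For all real $b$ we have $\log(1+b+b^2/3)\ge b-b^2/6$ (see \cite{Delyon}). Indeed, the difference vanishes at $0$ and has derivative $b^3/(9+9b+3b^2)$. Put $z=v(c)/6$ and $w=1/(1+z)$. Then
\[
1-c_j+\tfrac13c_j^2+z\ge(1+z)\big(1-wc_j+\tfrac13w^2c_j^2\big).
\]
The average of the logarithms is therefore at least $\log(1+z)-z/(1+z)^2\ge0$.
\end{proof}

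Fix $k\ge2$ and $0<\eta\le1/4$, and for $c\in\R^k$ define
\[
G(c)=\begin{cases}\frac12(1-2\eta)\,v(c),&\diam c\le\sqrt\eta,\\[3pt]
\frac1{2k}\log\big(1+\frac14(\diam c)^2\big),&\diam c>\sqrt\eta.\end{cases}
\]
Using $v(c)\ge(\diam c)^2/(2k)$, $\log(1+t)\le4\log(1+t/4)$ and $\log(1+\eta/4)\ge\eta/8$, we obtain
\begin{equation}\label{eq:G}
\log\big(1+(\diam c)^2\big)\le8k\,G(c),\qquad
\min\Big\{v(c),\frac{\eta}{8k}\Big\}\le\frac{2G(c)}{1-2\eta}.
\end{equation}

\begin{proposition}\label{prop:tests}
For every $c\in\R^k$ there are tests $T_1^c,\dots,T_k^c$ such that, for all $t\in\R$ and $u\in\R^k$,
\[
\frac1k\sum_j\log T_j^c(t-c_j-u_j)\ge G(c)-\frac{|u|^2}{\eta k}.
\]
\end{proposition}

\begin{proof}
We use the fact that $t\mapsto\log(t^2+q^2)$ is Lipschitz with constant $1/q$ for $q>0$. If $\diam c=0$, take all tests equal to $1$.

Suppose that $0<\diam c\le\sqrt\eta$. Put $v=v(c)$, $s_j=c_j-\bar c$, $b_j=s_j^2/3+v/6$, and
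\[
P_j(t)=1-s_jt+b_jt^2,\qquad N_j=1-s_j^2+b_j(1+s_j^2),\qquad T_j^c(r)=P_j(r+s_j)/N_j.
\]
Since $4b_j-s_j^2\ge b_j$, the polynomial $P_j$ is positive and $\log P_j$ has Lipschitz constant at most $2\sqrt{b_j}$. Also $\E P_j(\xi+s_j)\le N_j$, so $T_j^c$ is a test. Proposition \ref{prop:core} gives $\sum_j\log P_j(t-\bar c)\ge0$. The $b_j$ average to $v/2$ and $s_j^2\le\eta$, so
\[
-\frac1k\sum_j\log N_j\ge\frac1k\sum_j(1-N_j)\ge\frac{(1-\eta)v}2.
\]
The shift by $u_j$ lowers the $j$th term by at most $2\sqrt{b_j}|u_j|\le\eta b_j+u_j^2/\eta$. This proves the claim in this case.

Suppose that $\diam c>\sqrt\eta$, and relabel so that $c_1$ is the smallest entry and $c_2$ the largest. Put $s=(c_2-c_1)/2$ and $q^2=1+s^{-2}$. Take
\[
T_1^c(r)=\frac{(r+1/s)^2+q^2}{2q^2},\qquad T_2^c(r)=\frac{(r-1/s)^2+q^2}{2q^2},
\]
and let the other tests equal $1$. From $(p^2+q^2)(p'^2+q^2)\ge q^2(p-p')^2$ we get
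\[
T_1^c(t-c_1)\,T_2^c(t-c_2)\ge(s+1/s)^2/q^2=1+s^2.
\]
Each of the two shifts costs at most $|u_j|/q\le1/(4q^2)+u_j^2$, and $1/q^2=s^2/(1+s^2)\le\log(1+s^2)$. The claim follows.
\end{proof}

\subsection{Nets}

The evidence $G$ grows only logarithmically, so a union bound over a subspace has to be paid for in terms of $\Phi$. The sublevel sets of $\Phi$ can have exponentially large Euclidean diameter. The next result shows that they nevertheless have small Euclidean nets when the leverages are small. The proof is in Appendix \ref{app:net}.

\begin{proposition}\label{prop:net}
Let $0<\lambda\le1/2$, and let $E\subset\R^n$ have dimension at most $d$ and leverages at most $\lambda^2$. Let $Q$ be a positive definite quadratic form on $E$, and let $0\in U\subset E$. There is a countable set $\mathcal N$ with $0\in\mathcal N\subset U$ such that
\[
\sum_{z\in\mathcal N}e^{-\lambda\Phi(z)}\le2e^{\lambda d},
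\]
and every point of $U$ can be written as $z+u$ with $z\in\mathcal N$, $Q(u)\le8\tr Q/\lambda$ and $\sum_iu_i^4\le48d$.
\end{proposition}

\subsection{Weights}

Small leverages can always be arranged by shrinking a few rows of the design. For a positive semidefinite matrix $A$ and $0<h\le1$, put
\[
\ell_A(x)=\sup_b\{2\ip xb-b'Ab\},\qquad w_A(x)=\min\{1,\,h/\ell_A(x)\}^{1/2}.
\]
Thus $\ell_A(x)=x'A^+x$ on the range of $A$. Off the range, $\ell_A(x)=\infty$ and $w_A(x)=0$.

\begin{proposition}\label{prop:weights}
To any $x_1,\dots,x_m\in\R^d$ one can associate a positive semidefinite matrix $A$ with the following properties.
\begin{enumerate}
\item[(i)] $A=\sum_iw_A(x_i)^2x_ix_i'$ and $\sum_i\min\{\ell_A(x_i),h\}\le d$. In particular, if $X$ has rows $x_i'$ and $W=\operatorname{diag}(w_A(x_i))$, then the column space of $WX$ has leverages at most $h$, and at most $d/h$ weights differ from $1$.
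\item[(ii)] If $x_1,\dots,x_m,x$ are i.i.d. and $\Lambda>0$, then with probability at least $1-2e^{-\Lambda}$,
\[
\E_x\min\{\ell_A(x),h\}\le16(d+\Lambda)/m.
\]
\end{enumerate}
\end{proposition}

The existence of weights as in (i) is due to \cite{CLMMPS}. Part (ii) needs a construction that is monotone in the sample, which is given in Appendix \ref{app:weights}.

\section{Spread of the residuals: The confidence term}\label{sec:conf}

Call a closed set $\mathcal A\subset\R^n$ a \emph{$\delta$-region} if $\Prob(\xi\in\mathcal A)\ge1-\delta$ for every noise vector $\xi$. If the mean lies in a subspace $E$, then $\{\vartheta\in E:y-\vartheta\in\mathcal A\}$ is a confidence set. The residual vectors of its members are \emph{congruent modulo $E$}, meaning that their differences lie in $E$. We measure the spread of $k$ such vectors by
\[
V_a(r^1,\dots,r^k)=\sum_{i=1}^n\min\{v(r_i),\,a^2\}.
\]
Any upper bound on $V_a$ remains valid when $a$ is decreased.

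\begin{proposition}\label{prop:conf}
Let $k\ge2$, $0<\eta\le1/4$ and $\lambda=\eta/(8k^2)$. Let $E$ have dimension at most $d$ and leverages at most $\lambda^2$. There is a $\delta$-region $\mathcal A$ such that any $r^1,\dots,r^k\in\mathcal A$ that are congruent modulo $E$ satisfy
\begin{align}
\Phi(r^j-r^1)&\le C(d+L)\quad\text{for all }j,\label{eq:coarse}\\
V_a(r^1,\dots,r^k)&\le(2+20\eta)L+Cd\quad\text{for }a^2\le\eta/(8k),\label{eq:fine}
\end{align}
where $C$ depends only on $k$ and $\eta$.
\end{proposition}

\begin{proof}
Take $\mathcal N$ from Proposition \ref{prop:net} with $U=E$ and $Q(u)=|u|^2$. Let $\mathcal A$ be the set of $r\in\R^n$ such that
\[
\sum_i\log T_j^{z_i}(r_i)\le L+\lambda\sum_{l=1}^k\Phi(z^l)+\log k+k\log(2e^{\lambda d})
\]
for all $(z^1,\dots,z^k)\in\mathcal N^k$ and all $j\le k$. By independence, $\E\prod_iT_j^{z_i}(\xi_i)\le1$. Markov's inequality and a union bound show that $\mathcal A$ is a $\delta$-region.

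Given $r^1,\dots,r^k$, write $r^j=r^1-z^j-u^j$ with $z^j\in\mathcal N$, $|u^j|^2\le8d/\lambda$ and $z^1=u^1=0$. Put $\Gamma=\sum_iG(z_i)$. Apply the $j$th defining inequality to $r^j$, average over $j$, and use Proposition \ref{prop:tests} with $t=r_i^1$. This gives
\[
\Gamma\le L+\lambda\sum_l\Phi(z^l)+Cd.
\]
Since $z^1=0$ we have $|z_i^l|\le\diam z_i$, so \eqref{eq:G} gives $\Phi(z^l)\le8k\Gamma$. The middle term is thus at most $\eta\Gamma$, and
\[
\Gamma\le(L+Cd)/(1-\eta).
\]
Now \eqref{eq:coarse} follows from $\log(1+(s+t)^2)\le2\log(1+s^2)+2t^2$. Since $\sqrt v$ is a seminorm,
\[
\min\{v(r_i),a^2\}\le(1+\eta)\min\{v(z_i),a^2\}+(1+1/\eta)|u_i|^2/k.
\]
Summing over $i$ and using \eqref{eq:G} gives \eqref{eq:fine}, because $\frac{1+\eta}{(1-\eta)(1-2\eta)}\le1+10\eta$.
\end{proof}

For $k=2$ and $\eta=1/4$, the leverage condition reads $h_i\le h_0:=2^{-14}$, and the constant in \eqref{eq:coarse} is absolute. We use this case twice below.

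\section{Spread of the residuals: The dimension term}\label{sec:dim}

When $d\gg L$, the union bound in Proposition \ref{prop:conf} is too expensive. We instead test one direction at a time, using clipped linear statistics. Clipping destroys the exact cancellation between $k$ hypotheses. However, it cannot do much harm at many clipping levels at once, so we average over levels.

For an integer $J\ge1$, let $\mathcal M=\{J,2J,4J,\dots,2^{J-1}J\}$ and define
\[
\Psi(b)=\frac1J\sum_{M\in\mathcal M}\clip_M(b),\qquad H(b)=\sum_{M\in\mathcal M}\frac{\min\{b^2,M^2\}}{M}.
\]
The function $H$ adds up the effect of clipping over all levels. The important point is that its Lipschitz constant does not grow with $J$. The following result is proved in Appendix \ref{app:clip}.

\begin{proposition}\label{prop:clip}
Let $F\subset\R^n$ be a subspace of dimension at most $d$, let $R\ge1$, and let $\xi$ be a noise vector. With probability at least $1-(J+2)\exp(-d/(2^JJ^2))$, every $u\in F$ with $|u|^2\le Rd$ satisfies
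\begin{equation}\label{eq:clip}
\sum_iH(u_i\xi_i)\le22Rd,\qquad \sum_i\Psi(u_i\xi_i)\le\frac{|u|^2+d}2+\frac{66Rd}J.
\end{equation}
\end{proposition}

This applies only to directions of moderate Euclidean norm. We therefore first delete the coordinates on which the hypotheses differ greatly. By Proposition \ref{prop:net}, the deleted set can be chosen from a list whose logarithmic size is an arbitrarily small fraction of $d$.

\begin{proposition}\label{prop:dim}
For every $k\ge2$ and $\eta>0$ there are $h,a>0$ and $C$ with the following property. If $E$ has dimension at most $d$ and leverages at most $h$, there is a $\delta$-region in which any $r^1,\dots,r^k$ that are congruent modulo $E$ satisfy
\[
V_a(r^1,\dots,r^k)\le(1+\eta)d+CL.
\]
\end{proposition}

\begin{proof}
We choose $J$ first, then $\lambda$ and $\gamma\le1$, and finally $h$ and $a$. All of them depend only on $k$ and $\eta$. If $L>\gamma d$, the claim follows from \eqref{eq:fine} for small enough $h$ and $a$. Assume from now on that $L\le\gamma d$.

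\smallskip\noindent\emph{Construction of the region.}
Let $h\le\min\{h_0,\lambda^2\}$. By \eqref{eq:coarse} there are an absolute constant $R_0$ and a $(\delta/2)$-region $\mathcal A_0$ in which congruent vectors satisfy $\Phi(r-r')\le R_0d$. Put
\[
R_1=15R_0+960,\qquad R=4R_1,\qquad J=\lceil312kR/\eta\rceil.
\]
Take $\mathcal N$ from Proposition \ref{prop:net} with $U=\{u\in E:\Phi(u)\le R_0d\}$ and $Q(u)=|u|^2$. Then $|\mathcal N|\le2e^{\lambda(R_0+1)d}$. For $z\in\mathcal N^k$, let
\[
S_z=\{i:\max_j|z_i^j|>1\},
\]
so that $|S_z|\le2kR_0d$. Let $F_z$ be the subspace obtained from $E$ by setting the coordinates in $S_z$ to zero.

Let $\mathcal A$ consist of the vectors of $\mathcal A_0$ that satisfy \eqref{eq:clip}, in place of $\xi$, for every subspace $F_z$. A noise vector falls outside $\mathcal A$ with probability at most
\[
\frac\delta2+(J+2)2^k\exp\Big(k\lambda(R_0+1)d-\frac d{2^JJ^2}\Big).
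\]
Choose $\lambda$ so that the exponent is at most $-d/(2^{J+1}J^2)$. Since $d\ge L/\gamma$ and $L\ge\log2$, the total is at most $\delta$ when $\gamma$ is small enough.

\smallskip\noindent\emph{Euclidean bounds off the deleted set.}
Let $r^1,\dots,r^k\in\mathcal A$ be congruent. Write $t^j=r^j-r^1=z^j+u^j$ as in Proposition \ref{prop:net}, and let $i\notin S_z$. If $|u_i^j|\le1$, then $|t_i^j|\le2$. Otherwise $|t_i^j|\le2|u_i^j|$. In either case
\[
(t_i^j)^2+(t_i^j)^4\le15\log\big(1+(t_i^j)^2\big)+20(u_i^j)^4,
\]
and the right side sums over $i$ to at most $R_1d$.

Let $\Delta^j\in F_z$ have coordinates $r_i^j-\bar r_i$ off $S_z$. Put $v_i=\frac1k\sum_j(\Delta_i^j)^2$ and $V=\sum_iv_i$. Since $v_i\le\frac1k\sum_j(t_i^j)^2$, we obtain
\[
|\Delta^j|^2\le Rd,\qquad \sum_iv_i^2\le R_1d.
\]

\smallskip\noindent\emph{Cancellation.}
Fix $i$ and put $b_j=\Delta_i^jr_i^j$. These numbers average to $v_i$. For each $M\in\mathcal M$,
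\[
\frac1k\sum_j\clip_M(b_j)\ge\min\{v_i,M\}-2M\,\mathbf 1\{\max_j|b_j|>M\}.
\]
Indeed, the left side equals $v_i$ if no $b_j$ is clipped, and is at least $-M$ otherwise. Averaging over $M$ gives
\[
\frac1k\sum_j\Psi(b_j)\ge v_i-\frac{v_i^2}J-\frac2J\sum_jH(b_j).
\]
We sum over $i$ and apply \eqref{eq:clip} to $r^j$ in the direction $\Delta^j$. This gives
\[
V-\frac{R_1d}J-\frac{44kRd}J\le\frac{V+d}2+\frac{66Rd}J.
\]
Hence $V\le(1+156kR/J)d\le(1+\eta/2)d$. Finally $V_a\le V+a^2|S_z|$, and the last term is at most $\eta d/2$ for small $a$.
\end{proof}

We can now remove the condition on the leverages.

\begin{proposition}\label{prop:spread}
For every $k\ge2$ and $\eta>0$ there are $a>0$ and $C$ with the following property. For every subspace $E$ of dimension at most $d$, there is a $\delta$-region in which any $r^1,\dots,r^k$ that are congruent modulo $E$ satisfy $V_a(r^1,\dots,r^k)\le\rho$, with $\rho$ given by \eqref{eq:rho}.
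\end{proposition}

\begin{proof}
We may assume $\eta\le1$. Take $h$ small enough for Propositions \ref{prop:conf} and \ref{prop:dim} with $\eta/20$ in place of $\eta$. Take $W$ from Proposition \ref{prop:weights}(i), applied to a matrix with column space $E$. Apply to $WE$ whichever of the two propositions gives the smaller bound, and call the resulting region $\mathcal A'$. Since $W\xi$ is again a noise vector, $\{r:Wr\in\mathcal A'\}$ is a $\delta$-region. Moreover,
\[
V_a(r^1,\dots,r^k)\le V_a(Wr^1,\dots,Wr^k)+a^2d/h.
\]
It remains to decrease $a$ so that $a^2\le\eta h/2$.
\end{proof}

\section{Prediction error: Fixed design}\label{sec:fixed}

\subsection{From spread to radius}

In a Hilbert space, a bound on the spread of $k$-tuples gives a bound on the radius. We therefore work with a truncated square that is a squared Hilbert distance. Let
\[
D(s)=a^2\big(1-e^{-s^2/a^2}\big).
\]
This function is increasing in $|s|$, is $a$-Lipschitz, and satisfies
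\begin{equation}\label{eq:D}
D(s)\le\min\{s^2,a^2\},\qquad D(s)\ge(1-\eta)s^2\quad\text{if }s^2\le\eta a^2.
\end{equation}
Since the Gaussian kernel is positive definite, there is a bounded map $\phi$ from $\R$ to a Hilbert space $\mathcal H$ with $|\phi(s)-\phi(t)|^2=D(s-t)$. We also use the following identity. If $c',c''$ are independent draws from a distribution $\pi$ on a Hilbert space, then for every $c$,
\begin{equation}\label{eq:bary}
|\E_\pi c'-c|^2=\E_\pi|c'-c|^2-\tfrac12\E_\pi|c'-c''|^2.
\end{equation}

\begin{proposition}\label{prop:center}
Let $\eta>0$ and $k\ge1+1/\eta$.
\begin{enumerate}
\item[(i)] Let $\mathcal C$ be a nonempty subset of a Hilbert space and let $\rho>0$. Suppose that all $c_1,\dots,c_k\in\mathcal C$ satisfy $\frac1{2k^2}\sum_{j,l}|c_j-c_l|^2\le\rho$. Then there is a finitely supported distribution $\pi$ on $\mathcal C$ with $|\E_\pi c'-c|^2\le(1+2\eta)\rho$ for all $c\in\mathcal C$.
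\item[(ii)] Let $4\epsilon^2\le a^2\eta/(1+\eta)$. For every $z\in\mathcal H$ there is $\mu(z)\in\R$ such that
\[
\min\{(\mu(z)-t)^2,\epsilon^2\}\le(1+\eta)|z-\phi(t)|^2\quad\text{for all }t\in\R.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $V^*$ be the supremum of the variances of finitely supported distributions on $\mathcal C$. Drawing $c_1,\dots,c_k$ independently shows that $V^*\le\rho k/(k-1)\le(1+\eta)\rho$. For $0<t<1$, take $\pi$ with variance at least $V^*-t^2$. The variance of $(1-t)\pi+t\delta_c$ is at most $V^*$, so
\[
(1-t)(V^*-t^2)+t(1-t)|\E_\pi c'-c|^2\le V^*.
\]
Hence $|\E_\pi c'-c|^2\le V^*/(1-t)+t$, and we take $t$ small.

(ii) Let $I=\{t:|z-\phi(t)|\le\epsilon\}$.  For $s,t\in I$ we have $D(s-t)\le4\epsilon^2$, so
\[
(s-t)^2=-a^2\log\big(1-D(s-t)/a^2\big)\le(1+\eta)D(s-t).
\]
The closed intervals with center $t\in I$ and radius $\sqrt{1+\eta}\,|z-\phi(t)|$ therefore intersect pairwise. Let $\mu(z)$ be their smallest common point, or $0$ if $I$ is empty. For $t\notin I$ the claim is trivial.
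\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:fixed}
For every $\eta>0$ there are $\epsilon>0$ and $C$, depending only on $\eta$, such that the following hold for all $n$, $d$ and $\delta$.
\begin{enumerate}
\item[(i)] For every $X\in\R^{n\times d}$ there is an estimator $\hat\theta\in\R^n$ such that, under Assumption \ref{ass:fixed}, with probability at least $1-\delta$,
\[
\sum_i\min\{(\hat\theta_i-\theta_i)^2,\epsilon^2\}\le\min\big\{(2+\eta)L+Cd,\;(1+\eta)d+CL\big\}.
\]
\item[(ii)] If $\theta$ is only known to lie in a union of $N$ subspaces of dimension at most $d$, there is an estimator for which the same loss is at most $(2+\eta)L+C(d+\log N)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove each bound up to a factor $1+O(\eta)$, and then rename $\eta$. Let $k=1+\lceil1/\eta\rceil$.

(i) Take $\mathcal A$ from Proposition \ref{prop:spread} for the column space $E$ of $X$, and put $\mathcal C=\{\vartheta\in E:y-\vartheta\in\mathcal A\}$. With probability at least $1-\delta$ this set contains $\theta$. If it is empty, the estimator returns $0$.

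Map $\mathcal C$ into $\mathcal H^n$ by applying $\phi$ to each coordinate. By \eqref{eq:D}, any $\vartheta^1,\dots,\vartheta^k\in\mathcal C$ satisfy
\[
\frac1{2k^2}\sum_{j,l}\sum_iD(\vartheta_i^j-\vartheta_i^l)\le V_a(y-\vartheta^1,\dots,y-\vartheta^k)\le\rho.
\]
Proposition \ref{prop:center}(i) gives a distribution $\pi$ on $\mathcal C$, determined by the data,\footnote{Any sufficiently good approximate maximizer of the variance will do, so $\pi$ can be chosen universally measurably by the Jankov--von Neumann theorem. The nets can be built greedily from a fixed countable dense set of coefficient vectors, so they depend measurably on the design.} such that
\begin{equation}\label{eq:center}
\sum_i\big|\E_\pi\phi(\vartheta_i')-\phi(\vartheta_i)\big|^2\le B:=(1+2\eta)\rho\quad\text{for all }\vartheta\in\mathcal C.
\end{equation}
Set $\hat\theta_i=\mu(\E_\pi\phi(\vartheta_i'))$ and apply Proposition \ref{prop:center}(ii).

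(ii) Each of the $N^k$ sums of $k$ of the subspaces has dimension at most $kd$. Intersect the corresponding $(\delta/N^k)$-regions. Any $k$ members of the resulting confidence set have spread at most $(2+\eta)(L+k\log N)+Ckd$, and we conclude as in (i).
\end{proof}

\subsection{Squared error}

The largest share of the information in one direction that is carried by $s$ rows is
\[
\kappa(s)=\max\Big\{\sum_{i\in I}u_i^2:\;u=Xb,\;|u|=1,\;|I|\le s\Big\}.
\]
Conditions on this quantity also appear in regression with oblivious outliers \cite{DNS}.

\begin{theorem}\label{thm:iff}
Consider a sequence of problems under Assumption \ref{ass:fixed} in which $X$ has rank $d$.
\begin{enumerate}
\item[(i)] If $d/L\to0$, then $\mathcal R(X,\delta)/q_d(\delta)\to1$ if and only if $\kappa(L)\to0$.
\item[(ii)] If $L/d\to0$ and $\kappa(d)\to0$, then $\mathcal R(X,\delta)/q_d(\delta)\to1$.
\end{enumerate}
\end{theorem}

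\begin{proof}
\emph{Sufficiency.} Fix $\eta\le1/4$, and use the estimator $X\hat\beta=\E_\pi\vartheta'$ with $\pi$ as in \eqref{eq:center}. Any difference $u$ of two members of $\mathcal C$ satisfies $\sum_iD(u_i)\le4B$. Hence at most $C(d+L)$ coordinates have $u_i^2>\eta a^2$. Splitting them into a bounded number of sets of size at most $\max\{d,L\}$ shows that they carry a fraction $o(1)$ of $|u|^2$. By \eqref{eq:D},
\[
(1-\eta-o(1))|u|^2\le\sum_iD(u_i)\le|u|^2.
\]
Comparing \eqref{eq:bary} in $\R^n$ and in $\mathcal H^n$ gives $|X\hat\beta-\theta|^2\le(1+O(\eta)+o(1))B$ whenever $\theta\in\mathcal C$. In both regimes $B\le(1+O(\eta)+o(1))q_d(\delta)$. Since $\eta$ is arbitrary, \eqref{eq:gauss} completes the argument.

\emph{Necessity in (i).} Suppose that $\kappa(L)\ge c>0$ along a subsequence, attained by $u$ and $I$. Let $g(t)=t-\log(1+t)$, $\gamma=g(c)/4$ and $\theta=\sqrt{2(1+\gamma)L}\,u$. The function $g$ is convex and increasing on $[0,\infty)$, and $g(0)=0$. Since $|I|\le L$, Jensen's inequality gives $\sum_{i\in I}g(\theta_i^2)\ge Lg(c)$. Therefore
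\[
\tfrac12\Phi(\theta)\le(1+\gamma)L-\tfrac12Lg(c)=(1-\gamma)L.
\]
Also $|\alpha|\le|\theta|=O(\sqrt L)$, and $L\to\infty$. By Proposition \ref{prop:lower}, eventually $\mathcal R(X,\delta)\ge2(1+\gamma)L$ along the subsequence.
\end{proof}

\section{Prediction error: Random design}\label{sec:random}

Conditionally on the covariates, Assumption \ref{ass:random} reduces to Assumption \ref{ass:fixed}. It remains to compare in-sample and out-of-sample distances within the confidence set. The usual VC bound would introduce a term $d\log(n/d)$. We avoid it by using a small part of the sample to localize the problem.

Let $0<\eta\le1/4$, $n\ge1/\eta$, $n_0=\lceil\eta n\rceil$ and $n_1=n-n_0\ge(1-2\eta)n$. Let $X_0$ be the design matrix of the first $n_0$ observations. Let $W$ be its weight matrix from Proposition \ref{prop:weights} with $h=h_0$. For $b\in\R^d$ put
\[
\widehat m(b)=\sum_{i>n_0}D(\ip{x_i}b),\qquad m(b)=n_1\E_xD(\ip xb).
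\]
The following result is proved in Appendix \ref{app:transfer}.

\begin{proposition}\label{prop:transfer}
For every $R\ge1$ there is $a_0>0$, depending only on $R$ and $\eta$, such that the following holds for each $a\le a_0$ and every distribution of $x$. With probability at least $1-\delta/2$, all $b$ with $\Phi(WX_0b)\le R(d+L)$ satisfy
\[
|\widehat m(b)-m(b)|\le\eta\,\big(m(b)+d+L\big).
\]
\end{proposition}

\begin{theorem}\label{thm:random}
For every $\eta>0$ there are $\epsilon>0$ and $C$, depending only on $\eta$, with the following property. For all $n$, $d$ and $\delta$ there is an estimator $\hat f:\R^d\to\R$ such that, for every distribution satisfying Assumption \ref{ass:random}, with probability at least $1-\delta$,
\[
\E_x\min\big\{(\hat f(x)-\ip x\beta)^2,\epsilon^2\big\}\le\frac{\min\{(2+\eta)L+Cd,\;(1+\eta)d+CL\}}n.
\]
\end{theorem}

\begin{proof}
As before, we may assume $\eta\le1/4$ and lose a factor $1+O(\eta)$. If $n<1/\eta$ the bound is trivial for $\epsilon^2\le\eta$, so suppose that $n\ge1/\eta$.

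Let $\mathcal C\subset\R^d$ be the set of coefficient vectors that pass two checks. The first $n_0$ residuals, multiplied by $W$, must lie in the $(\delta/4)$-region of Proposition \ref{prop:conf} with parameters $2$ and $1/4$. The other residuals must lie in the $(\delta/4)$-region of Proposition \ref{prop:spread} with $k=1+\lceil1/\eta\rceil$. Then $\beta\in\mathcal C$ with probability at least $1-\delta/2$. Replacing $\delta$ by $\delta/4$ only changes $C$ in \eqref{eq:rho}.

By the first check, every difference $b$ of two members of $\mathcal C$ has $\Phi(WX_0b)\le R(d+L)$ for an absolute constant $R$. Decrease $a$ so that $a\le a_0$. We work on the event that $\beta\in\mathcal C$ and the conclusion of Proposition \ref{prop:transfer} holds.

By the second check and the proof of \eqref{eq:center}, there is a finitely supported distribution $\pi$ on $\mathcal C$ such that $z(x)=\E_\pi\phi(\ip x{\beta'})$ satisfies
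\[
\sum_{i>n_0}\big|z(x_i)-\phi(\ip{x_i}{\tilde\beta})\big|^2\le B=(1+2\eta)\rho\quad\text{for all }\tilde\beta\in\mathcal C.
\]
Every difference $b$ therefore has $\widehat m(b)\le4B$. Since $B\ge d+L$, it follows that
\begin{equation}\label{eq:close}
m(b)\le6B,\qquad|\widehat m(b)-m(b)|\le7\eta B.
\end{equation}
Applying \eqref{eq:bary} both in-sample and out-of-sample gives
\begin{equation}\label{eq:out}
n_1\E_x\big|z(x)-\phi(\ip x\beta)\big|^2\le(1+11\eta)B.
\end{equation}
Set $\hat f(x)=\mu(z(x))$ and apply Proposition \ref{prop:center}(ii).
\end{proof}

For the ordinary excess risk, suppose that $x$ has finite second moments and put
\[
\omega(t)=\sup\big\{\E\big[\ip xb^2\,\mathbf 1\{\ip xb^2>t\}\big]:\;\E\ip xb^2=1\big\}.
\]

\begin{theorem}\label{thm:excess}
Consider a sequence of problems under Assumption \ref{ass:random} in which $d/L\to0$ or $L/d\to0$. Suppose that $\omega(t)\to0$ and $t(d+L)/n\to0$ for some sequence $t\ge1$. For every $\eta>0$ there is an estimator $\hat\beta$ that eventually satisfies, with probability at least $1-\delta$,
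\[
\E_x\ip x{\hat\beta-\beta}^2\le(1+\eta)\,q_d(\delta)/n.
\]
\end{theorem}

\begin{proof}
Take $\hat\beta=\E_\pi\beta'$ in the preceding proof. If $\E\ip xb^2\le\eta a^2/t$, then \eqref{eq:D} gives
\begin{equation}\label{eq:ui}
(1-\eta)(1-\omega(t))\,\E\ip xb^2\le m(b)/n_1\le\E\ip xb^2.
\end{equation}
Any other $b$ can be scaled down to this threshold, so it has $m(b)\ge(1-\eta)(1-\omega(t))\eta a^2n_1/t$. This eventually exceeds $6B$. By \eqref{eq:close}, all differences of members of $\mathcal C$ then satisfy \eqref{eq:ui}. Now \eqref{eq:bary} and \eqref{eq:out} give $n_1\E_x\ip x{\hat\beta-\beta}^2\le(1+O(\eta)+o(1))B$, and we rename $\eta$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Replicated design}
Suppose there are $d$ groups of $g$ observations, each group with its own mean. This design shows that the constants in Theorem \ref{thm:fixed} are optimal. Suppose that the truncated loss is at most $\rho$, and let $s=\lceil\rho/\epsilon^2\rceil$. At most $s$ coordinates have error exceeding $\epsilon$. In each group, discard the $s$ largest and $s$ smallest values of $\hat\theta_i$ and average the rest. The resulting estimator has squared error at most $\rho g/(g-2s)$. Letting $g\to\infty$ in \eqref{eq:gauss} shows that any bound valid for all designs satisfies $\rho\ge q_d(\delta)$.

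The same design shows why some truncation is needed. Let $\theta$ equal $t>0$ on one group and $0$ elsewhere. Then $\frac12\Phi(\theta)+|\alpha|\le2g\log(1+2t)$. By Proposition \ref{prop:lower}, $\mathcal R(X,\delta)$ grows exponentially in $L/g$.

\subsection{Example 2: Sparse regression}
Suppose that $X$ has $p$ columns and $\beta$ has at most $s$ nonzero entries. Theorem \ref{thm:fixed}(ii) bounds the truncated prediction error by $(2+\eta)L+Cs\log(ep/s)$. No restricted eigenvalue or incoherence condition is needed.

\subsection{Example 3: Bounded regression function}
Suppose that Assumption \ref{ass:random} holds and $|\ip x\beta|\le1$ almost surely. Clipping $\hat f$ to $[-1,1]$ makes its squared error at most a constant multiple of its truncated error. Theorem \ref{thm:random} then gives an ordinary excess risk of at most $C(d+L)/n$ for every distribution of the covariates. In the well-specified case, this removes the factor $\log(n/d)$ from the bound of \cite{MVZ}.

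\section{Conclusions}\label{sec:conclusions}

When either the dimension or the confidence level dominates, heavy-tailed noise of bounded variance does not change the leading constant in linear regression. For the truncated error, the Gaussian bound holds for every fixed design and every covariate distribution. For the squared error at high confidence, the only obstruction is a set of $\log(1/\delta)$ rows that carries a fixed share of the information in some direction. We have not determined the exact constant when $d$ and $\log(1/\delta)$ are comparable. Adaptation to an unknown variance and efficient computation for arbitrary designs are also left open.

\appendix

\section{General results}\label{app:general}

We use the following published results.

\begin{theorem}[Geometric Brascamp--Lieb inequality, \cite{Ball}]\label{thm:BL}
Let $p_i$ be unit vectors in a Euclidean space $E$, and let $h_i>0$ satisfy $\sum_ih_ip_ip_i'=I_E$. For integrable $f_i:\R\to[0,\infty)$,
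\[
\int_E\prod_if_i(\ip u{p_i})^{h_i}\,du\le\prod_i\Big(\int_\R f_i\Big)^{h_i}.
\]
\end{theorem}

\begin{theorem}[Empirical processes, \cite{BLM}, Chapters 6, 11 and 12]\label{thm:EP}
Let $Z_1,\dots,Z_n$ be independent, let $\varepsilon_i$ be independent uniform signs, and let $f=(f_1,\dots,f_n)$ range over a separable class.
\begin{enumerate}
\item[(i)] $\E\sup_f\sum_i(f_i(Z_i)-\E f_i(Z_i))\le2\E\sup_f\sum_i\varepsilon_if_i(Z_i)$. Composing each $f_i$ with a $K$-Lipschitz function, which may depend on $Z_i$, multiplies the right side by at most $K$.
\item[(ii)] If $0\le f_i\le M$, then $S=\sup_f\sum_if_i(Z_i)$ satisfies $S\le2\E S+2M\Lambda$ with probability at least $1-e^{-\Lambda}$.
\item[(iii)] Suppose that the $Z_i$ are identically distributed and $f_i=f$, with $|f|\le M$ and $n\operatorname{Var}f(Z_1)\le V$. Then $S=\sup_f\sum_i(f(Z_i)-\E f(Z_i))$ satisfies $S\le C(\E S+\sqrt{V\Lambda}+M\Lambda)$ with probability at least $1-e^{-\Lambda}$, for an absolute constant $C$.
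\end{enumerate}
\end{theorem}

\begin{theorem}[PAC-Bayesian inequality; see \cite{CG}]\label{thm:PB}
Let $\nu_0$ be a fixed distribution, and let $Z(u)$ be a jointly measurable random function with $\E e^{Z(u)}\le1$ for each $u$. With probability at least $1-e^{-\Lambda}$, every distribution $\nu$ for which the integral is defined satisfies $\int Z\,d\nu\le\mathrm{KL}(\nu\,\|\,\nu_0)+\Lambda$.
\end{theorem}

\section{Proof of Proposition \ref{prop:net}}\label{app:net}

The case $E=\{0\}$ is trivial and the bounds increase with $d$, so we may assume that $\dim E=d$. Let $p_i$ be the normalized projection of the $i$th coordinate vector onto $E$, omitting indices with $h_i=0$. Then $u_i=\sqrt{h_i}\ip u{p_i}$ for $u\in E$, and $\sum_ih_ip_ip_i'=I_E$.

Put $f_i(t)=(1+h_it^2)^{-\lambda/h_i}$. Log-convexity of the gamma function gives $\Gamma(s-\frac12)/\Gamma(s)\le(s-1)^{-1/2}$ for $s>1$. Since $h_i\le\lambda^2$ and $\lambda\le1/2$,
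\[
\int_\R f_i=\sqrt{\frac\pi{h_i}}\;\frac{\Gamma(\lambda/h_i-\frac12)}{\Gamma(\lambda/h_i)}\le\sqrt{\frac\pi{\lambda-h_i}}\le e^\lambda\sqrt{\frac\pi\lambda}.
\]
Theorem \ref{thm:BL} now gives
\begin{equation}\label{eq:vol}
\int_Ee^{-\lambda\Phi(u)}\,du\le e^{\lambda d}(\pi/\lambda)^{d/2}.
\end{equation}

The rest follows the packing proof of the dual Sudakov inequality. Let
\[
K=\Big\{u\in E:\;Q(u)\le2\tr Q/\lambda,\;\sum_iu_i^4\le3d\Big\},
\]
which is a symmetric convex body. A Gaussian vector $g$ on $E$ with density proportional to $e^{-\lambda|u|^2}$ satisfies
\[
\E Q(g)=\frac{\tr Q}{2\lambda},\qquad\E\sum_ig_i^4=\frac{3\sum_ih_i^2}{4\lambda^2}\le\frac{3d}4.
\]
By Markov's inequality, $\Prob(g\in K)\ge1/2$.

The second derivative of $\log(1+t^2)$ is at most $2$, so $\Phi(z+u)+\Phi(z-u)\le2\Phi(z)+2|u|^2$. By the symmetry of $K$ and the convexity of the exponential,
\begin{equation}\label{eq:cell}
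\int_{z+K}e^{-\lambda\Phi}\ge e^{-\lambda\Phi(z)}\int_Ke^{-\lambda|u|^2}du\ge\tfrac12e^{-\lambda\Phi(z)}(\pi/\lambda)^{d/2}.
\end{equation}
Let $\mathcal N$ be a maximal subset of $U$, containing $0$, for which the sets $z+K$ are disjoint. Summing \eqref{eq:cell} over $\mathcal N$ and using \eqref{eq:vol} gives the first claim. Maximality gives $U\subset\mathcal N+2K$, which is the second. \qed

\section{Proof of Proposition \ref{prop:weights}}\label{app:weights}

\noindent\emph{Construction.}
For a list $S$ of vectors, define $\mathcal T_S^h(A)=\sum_{x\in S}w_A(x)^2xx'$. This map is increasing in $A$ and in $S$, and is bounded above by $A_0=\sum_{x\in S}xx'$. The iterates $A_{j+1}=\mathcal T_S^h(A_j)$ therefore decrease to a limit $A=A_h(S)$.

Exchanging suprema in the definition of $\ell$ shows that $\ell_{A_j}(x)$ increases to $\ell_A(x)$. Hence $A$ is a fixed point. By induction, all the $A_j$ have the same range as $A_0$, so
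\[
\sum_{x\in S}\min\{\ell_{A_j}(x),h\}=\tr(A_j^+A_{j+1})\le d.
\]
Letting $j\to\infty$ proves (i).

\smallskip\noindent\emph{Leave-one-out bound.}
If $0\preceq A'\preceq\mathcal T_S^h(A')$, then $A'\preceq A_j$ for every $j$, and so $A'\preceq A_h(S)$. In particular, $A_h(S)$ is increasing in $S$.

Let $\tilde A=A_{h/2}(S)$, and let $S-i$ be the list without $x_i$. The weights of $\tilde A/2$ at level $h$ equal those of $\tilde A$ at level $h/2$. Each summand of $\tilde A$ is at most $(h/2)\tilde A$. Hence
\[
\mathcal T_{S-i}^h(\tilde A/2)\succeq(1-h/2)\tilde A\succeq\tilde A/2,
\]
and therefore $A_h(S-i)\succeq\tilde A/2$. By (i),
\begin{equation}\label{eq:loo}
\sum_i\min\{\ell_{A_h(S-i)}(x_i),h\}\le2\sum_i\min\{\ell_{\tilde A}(x_i),h/2\}\le2d.
\end{equation}

\smallskip\noindent\emph{High probability.}
We use the forward and reverse martingale argument of \cite{ACSZ}. Put $S_t=(x_1,\dots,x_t)$ and
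\[
Z_t=\min\{\ell_{A_h(S_{t-1})}(x_t),h\},\qquad \zeta_t=\E_x\min\{\ell_{A_h(S_t)}(x),h\}.
\]
All sums below are over $m/2<t\le m$. For a variable $Z\in[0,1]$, we have $\E e^{\pm Z}\le\exp((e^{\pm1}-1)\E Z)$.

Given the unordered list $S_t$ and $x_{t+1},\dots,x_m$, the variables $Z_{t+1},\dots,Z_m$ are determined. By \eqref{eq:loo}, the conditional mean of $Z_t$ is at most $2d/t$. Since $\sum1/t\le1$, Markov's inequality gives $\sum Z_t\le4d+\Lambda$ with probability at least $1-e^{-\Lambda}$.

Given $x_1,\dots,x_{t-1}$, the conditional mean of $Z_t$ is $\zeta_{t-1}$. Thus $(1-e^{-1})\sum\zeta_{t-1}\le\sum Z_t+\Lambda$ with probability at least $1-e^{-\Lambda}$. By monotonicity in the sample, $\sum\zeta_{t-1}\ge m\zeta_m/2$. Combining these three inequalities proves (ii). \qed

\section{Proof of Proposition \ref{prop:clip}}\label{app:clip}

Put $\Lambda=d/(2^JJ^2)$ and let $h_i$ be the leverages of $F$. Summing geometric series shows that $H$ is $4$-Lipschitz and
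\[
0\le H(b)\le\min\{2b^2,\,4|b|,\,2^JJ\}.
\]
In what follows, suprema are over $u\in F$ with $|u|^2\le Rd$. By Theorem \ref{thm:EP}(i),
\[
\E\sup_u\sum_iH(u_i\xi_i)\le2Rd+8\sqrt{Rd}\,\Big(\sum_ih_i\E\xi_i^2\Big)^{1/2}\le10Rd.
\]
Also $\E\sum_iH(h_i\xi_i^2)\le4d$. By Theorem \ref{thm:EP}(ii), with probability at least $1-2e^{-\Lambda}$,
\begin{equation}\label{eq:H}
\sup_u\sum_iH(u_i\xi_i)\le22Rd,\qquad\sum_iH(h_i\xi_i^2)\le10d.
\end{equation}

As in \cite{CG}, let $\psi$ be the odd function with derivative $(1-t^2/2)_+$. It satisfies $|\psi|\le1$ and $\psi(t)\le\log(1+t+t^2/2)$. Hence $Z(u)=\sum_i\psi(u_i\xi_i)-|u|^2/2$ has $\E e^{Z(u)}\le1$.

For each $M\in\mathcal M$, apply Theorem \ref{thm:PB} with $\nu_0=N(0,I_F/M)$ and $\nu=N(u/M,I_F/M)$. Let $g$ be a standard normal variable. With probability at least $1-Je^{-\Lambda}$, for all $M\in\mathcal M$ and $u\in F$,
\begin{equation}\label{eq:PB}
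M\sum_i\E_g\psi\Big(\frac{u_i\xi_i}M+\sqrt{\frac{h_i}M}\,\xi_ig\Big)\le\frac{|u|^2+d}2+\frac{|u|^2}{2M}+M\Lambda.
\end{equation}

To remove the smoothing, we claim that for $s\in\R$ and $t\ge0$,
\begin{equation}\label{eq:smooth}
\big|\E_g\psi(s+\sqrt t\,g)-\clip_1(s)\big|\le2\min\{s^2,1\}+2\min\{t^2,1\}.
\end{equation}
The left side is at most $2$, so we may assume that $|s|\le1$ and $t\le1$. Since $\E_g\psi(\sqrt t\,g)=0$ and $0\le1-\psi'(r)\le r^2/2$, the left side is then at most $|s|^3/6+|s|t/2\le s^2+t^2$.

Insert \eqref{eq:smooth} into \eqref{eq:PB} and average over $M$. This gives
\[
\sum_i\Psi(u_i\xi_i)\le\frac{|u|^2+d}2+\frac{Rd}{2J}+\frac dJ+\frac2J\sum_i\big(H(u_i\xi_i)+H(h_i\xi_i^2)\big).
\]
By \eqref{eq:H}, the last three terms sum to at most $66Rd/J$. \qed

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

Put $s=d+L$ and assume that $a\le1$. In this proof, $C$ depends on $R$ and $\eta$ but not on $a$. Let $A$ and $w=w_A$ be constructed from the first $n_0$ covariates. By Proposition \ref{prop:weights}(ii), with probability at least $1-\delta/4$,
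\begin{equation}\label{eq:lev}
n\,\E_x\min\{\ell_A(x),h_0\}\le Cs.
\end{equation}
We condition on a value of $X_0$ for which this holds.

\smallskip\noindent\emph{Weighted features.}
By \eqref{eq:lev}, $n\Prob(w(x)<1)\le Cs$. By Theorem \ref{thm:EP}(ii), with probability at least $1-\delta/8$, at most $Cs$ of the last $n_1$ covariates have $w(x_i)<1$. On this event, replacing $\ip xb$ by $w(x)\ip xb$ changes both $m(b)$ and $\widehat m(b)$ by at most $Ca^2s$, uniformly in $b$.

Let $E$ be the column space of $WX_0$. Since $w$ vanishes off the range of $A=X_0'W^2X_0$, the function $w(x)\ip xb$ depends only on $u=WX_0b\in E$. We denote it by $f_u(x)$. It is linear in $u$, and the quadratic form $u\mapsto f_u(x)^2$ on $E$ has trace at most $\min\{\ell_A(x),h_0\}$. Therefore
\[
Q(u)=|u|^2+n_1\E_xf_u(x)^2\quad\text{satisfies}\quad\tr Q\le Cs.
\]
Apply Proposition \ref{prop:net} with $\lambda=2^{-7}$ and $U=\{u\in E:\Phi(u)\le Rs\}$. It covers $U$ by at most $e^{Cs}$ sets $z+K$, where $K=\{u\in E:Q(u)\le Cs\}$.

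\smallskip\noindent\emph{Deviation on each set.}
Write $\tilde m(u)=n_1\E_xD(f_u(x))$. Since $D(p+q)\le2D(p)+2q^2$, every $u\in K$ satisfies
\begin{equation}\label{eq:local}
\tilde m(z+u)\le2\tilde m(z)+Cs,\qquad\tilde m(z)\le2\tilde m(z+u)+Cs.
\end{equation}
The functions $D(f_{z+u})$ lie in $[0,a^2]$, and $n_1$ times their variance is at most $Ca^2(\tilde m(z)+s)$. The functions $f_u$ span a space of dimension at most $d$. Expanding them in an orthonormal basis gives
\[
\E\sup_{u\in K}\sum_{i>n_0}\varepsilon_if_u(x_i)\le\sqrt{Csd}\le Cs.
\]
Recall that $D$ is $a$-Lipschitz. Apply Theorem \ref{thm:EP}(i) and (iii) to the classes $\{\pm D(f_{z+u}):u\in K\}$, with $\Lambda$ a large enough multiple of $s$, and take a union bound over $z$. With probability at least $1-\delta/8$, for all $z$ and all $u\in K$,
\[
\Big|\sum_{i>n_0}D(f_{z+u}(x_i))-\tilde m(z+u)\Big|\le Ca\,(\tilde m(z)+s)\le Ca\,(\tilde m(z+u)+s),
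\]
where the last step uses \eqref{eq:local}.

Returning to the unweighted features gives $|\widehat m(b)-m(b)|\le Ca(m(b)+s)$. It remains to take $a_0=\min\{1,\eta/C\}$. \qed

\end{document}
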